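\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\MSE}{\mathrm{MSE}}
\DeclareMathOperator{\tr}{Tr}

\begin{document}

\title{A Short Proof for Robust Mean Estimation\\ With Auxiliary Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
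When samples from a target distribution are scarce, its mean can be estimated with help from a second distribution that is close in Wasserstein-2 distance. Han, Akhtiamov, Ghane and Hassibi found the min-max linear estimator for this task when the number $N$ of auxiliary samples is large. We give a short, self-contained proof of their theorem, in a form that is exact for every $N$. The upper bound follows from the triangle inequality. The lower bound follows by testing an arbitrary estimator on one explicit family of distributions and completing a square. The argument treats the Frobenius, trace and operator-norm objectives together and shows that the optimal estimator is unique. The original formulas, with one misprint removed, are exact when the two distributions have equal covariance. Without that restriction they underestimate the optimal weight and risk, by a factor of at most $1+1/N$.
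\end{abstract}

\section{Introduction and Motivation}

Simulators and generative models supply data cheaply, but from a distribution that differs from the one of interest. Using such data reduces variance and introduces bias. Han, Akhtiamov, Ghane and Hassibi \cite{han} study this trade-off for mean estimation, with $n$ samples from a target distribution and $N\gg1$ samples from an adversarial distribution in a Wasserstein-2 ball around it. Their main theorem says that the best matrix-weighted combination of the two sample means is a scalar weighted average, and it gives the weight and the risk.

The proof in \cite{han}, which is the only one we know, solves the inner maximization for an arbitrary weight matrix. It reduces to Gaussians by Gelbrich's theorem \cite{gelbrich}, differentiates with respect to a matrix square root, and replaces the auxiliary covariance by its limit as $N\to\infty$. The outer minimization then uses a singular value decomposition and three cases. Can these matrix optimizations be avoided? And how much does the replacement of the covariance cost at finite $N$?

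We answer both questions by never computing the worst case of a general estimator. An upper bound is needed only for scalar weights, whose error depends on the covariances only through their traces. A lower bound is needed only on isotropic distributions, where the error is bounded below by a quadratic in the Frobenius norm. The two bounds agree, so no approximation is required.

The ingredients have precedents. The closest is the work of Chao and Dobriban \cite[Sec.~2.2.1]{chao} on the one-sample problem, in which all observations come from the shifted distribution. Their exact risk is the quantity $w$ in \eqref{eq:wexplicit}, and our lower bound uses their least favorable perturbation, a dilation combined with a translation. Our Lemma~\ref{lem:scalar} is an elementary weak form of Gelbrich's inequality. Inverse-variance weighting \cite{cochran} and the use of least favorable distributions to certify a min-max estimator \cite[Ch.~5]{lehmann} are classical. Related min-max linear estimators appear for norm-bounded parameters \cite{eldar} and in transfer learning for regression \cite{lei,zhang}, and a scalar weight of the same form as ours arises in robust credibility theory \cite[Prop.~1]{blier}. Our contribution is to combine these ideas into a direct solution of the problem in \cite{han}. The proofs below do not rely on any of the cited results.

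Section~\ref{sec:form} recalls the model. Section~\ref{sec:main} states the exact solution and its relation to the formulas of \cite{han}. Section~\ref{sec:proof} contains the main proof, and Section~\ref{sec:num} evaluates two examples.

\section{Problem Formulation}\label{sec:form}

All distributions are on $\bbR^d$ and have finite second moments. Vector norms are Euclidean.

\begin{definition}
The Wasserstein-2 distance is given by
\[
\cW_2(\bbP,\bbQ)^2=\inf \bbE\|\bZ-\bX\|^2,
\]
where the infimum runs over all couplings of $\bX\sim\bbP$ and $\bZ\sim\bbQ$.
\end{definition}

Fix integers $d,n,N\ge1$ and reals $\epsilon,\delta>0$. We observe mutually independent samples $\bX_1,\dots,\bX_n\sim\bbP$ and $\bZ_1,\dots,\bZ_N\sim\bbQ$, with averages $\bar\bX$ and $\bar\bZ$. The means of $\bbP$ and $\bbQ$ are $\bmu_\bX$ and $\bmu_\bZ$, and their covariances are $\bSigma_\bX$ and $\bSigma_\bZ$. We estimate $\bmu_\bX$ within the class used in \cite{han}.

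\begin{assumption}
(Linear estimators) The estimator is $\bA\bar\bX+\bB\bar\bZ$ for deterministic $\bA,\bB\in\bbR^{d\times d}$.
\end{assumption}

By independence, its mean square error $\bbE\|\bA\bar\bX+\bB\bar\bZ-\bmu_\bX\|^2$ is
\begin{align}
\MSE={}&\frac{\tr(\bA\bSigma_\bX\bA^T)}{n}+\frac{\tr(\bB\bSigma_\bZ\bB^T)}{N}\nonumber\\
&+\|(\bA+\bB-\bI)\bmu_\bX+\bB(\bmu_\bZ-\bmu_\bX)\|^2.\label{eq:mse}
\end{align}
The error is normalized by a norm $\nu$ of the target covariance. Call $(\bbP,\bbQ)$ \emph{feasible} if $\cW_2(\bbP,\bbQ)\le\epsilon$ and $\nu(\bSigma_\bX)\ge\delta^2$. The problem is to find
\begin{equation}\label{eq:main}
R^*=\min_{\bA,\bB}R(\bA,\bB),\quad
R(\bA,\bB)=\sup_{\text{feasible}}\frac{\MSE}{\nu(\bSigma_\bX)}.
\end{equation}

Theorems 1, 2 and 3 of \cite{han} take $\nu$ to be the Frobenius norm, the trace and the operator norm. Set $\kappa=\sqrt d$, $\kappa=1$ and $\kappa=d$, respectively. The only property of $\nu$ that we use is
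\begin{equation}\label{eq:kappa}
\tr\bSigma\le\kappa\,\nu(\bSigma)\quad\text{for all }\bSigma\succeq0,
\end{equation}
with equality when $\bSigma$ is a multiple of $\bI$. For the Frobenius norm this is the Cauchy--Schwarz inequality, and in the other two cases it is immediate.

\section{Main results}\label{sec:main}

We need just one consequence of the Wasserstein constraint. Write $\tau_\bX=\sqrt{\tr\bSigma_\bX}$ and $\tau_\bZ=\sqrt{\tr\bSigma_\bZ}$.

\begin{lemma}\label{lem:scalar}
(Reduction to scalars) If $\cW_2(\bbP,\bbQ)\le\epsilon$, then
\[
\|\bmu_\bZ-\bmu_\bX\|^2+(\tau_\bZ-\tau_\bX)^2\le\epsilon^2 .
\]
\end{lemma}

\begin{proof}
Under any coupling, $\bbE\|\bZ-\bX\|^2$ equals
\[
\|\bmu_\bZ-\bmu_\bX\|^2+\bbE\|(\bZ-\bmu_\bZ)-(\bX-\bmu_\bX)\|^2 .
\]
The second term is at least $(\tau_\bZ-\tau_\bX)^2$ by the triangle inequality in $L^2$. Take the infimum over couplings.
\end{proof}

Thus an adversary who increases the spread by $t$ has at most $\epsilon^2-t^2$ left for the squared bias. Accordingly, put $\sigma=\delta\sqrt\kappa$ and
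\begin{equation}\label{eq:vw}
\begin{gathered}
g(t)=\epsilon^2-t^2+\frac{(\sigma+t)^2}{N},\\
v=\frac{\sigma^2}{n},\qquad w=\max_{0\le t\le\epsilon}g(t).
\end{gathered}
\end{equation}
Since $g'(t)=\frac2N(\sigma-(N-1)t)$, the maximum is
\begin{equation}\label{eq:wexplicit}
w=\begin{cases}
\epsilon^2+\sigma^2/(N-1)&\text{if }(N-1)\epsilon>\sigma,\\
(\sigma+\epsilon)^2/N&\text{otherwise.}
\end{cases}
\end{equation}

\begin{theorem}\label{thm:main}
(Optimal estimator for every $N$) For each of the three norms, problem \eqref{eq:main} has the unique minimizer $\bA=s\bI$, $\bB=(1-s)\bI$. The weight and the optimal value are
\begin{equation}\label{eq:sol}
s=\frac{w}{v+w},\qquad R^*=\frac{1}{\delta^2}\,\frac{vw}{v+w}.
\end{equation}
\end{theorem}

Replacing $w$ in \eqref{eq:sol} by $w_0=g(0)=\epsilon^2+\sigma^2/N$ gives the formulas of \cite{han}:\footnote{Equation (7) of \cite{han} has $\epsilon^2nN$ in place of $nN$ in the denominator of $R_0$. This is a misprint: the value derived there in equation (28) agrees with \eqref{eq:han}.}
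\begin{equation}\label{eq:han}
s_0=\frac{\frac{\kappa}{N}+\frac{\epsilon^2}{\delta^2}}{\frac{\kappa}{N}+\frac{\kappa}{n}+\frac{\epsilon^2}{\delta^2}},\quad
R_0=\frac{\kappa\left(\frac{\delta^2}{\epsilon^2}\kappa+N\right)}{\frac{\delta^2}{\epsilon^2}\kappa(n+N)+nN}.
\end{equation}
In particular, as soon as $N>1+\sigma/\epsilon$, the exact solution is \eqref{eq:han} with $N-1$ in place of $N$. The formulas \eqref{eq:han} are obtained in \cite{han} under the standing assumption $N\gg1$, by substituting $\bSigma_\bX$ for $\bSigma_\bZ$ in equation (19) of that paper. The next statement, deduced in the Appendix, gives the precise sense in which they hold.

\begin{theorem}\label{thm:han}
(The large-$N$ formulas)

(a) If the supremum in \eqref{eq:main} is restricted to $\bSigma_\bZ=\bSigma_\bX$, the unique minimizer is $(s_0\bI,(1-s_0)\bI)$ and the optimal value is $R_0$.

(b) For the unrestricted problem and all $d,n,N,\epsilon,\delta$,
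\begin{gather*}
s_0<s\le\left(1+\tfrac1N\right)s_0,\\
R_0<R^*\le R\big(s_0\bI,(1-s_0)\bI\big)\le\left(1+\tfrac1N\right)R_0 .
\end{gather*}
\end{theorem}

Part (b) proves the large-$N$ theorem of \cite{han}, with a relative error that is uniform in all other parameters. Its strict inequalities show that \eqref{eq:han}, read as an exact solution of \eqref{eq:main}, fails at every finite $N$. The reason is that a small dilation adds variance at first order in $t$ and uses the transport budget only at second order.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\begin{proof}
\emph{Upper bound.} Take a feasible pair and set
\[
\lambda=\sqrt{\nu(\bSigma_\bX)}/\delta\ge1,\qquad t=|\tau_\bZ-\tau_\bX|.
\]
By \eqref{eq:kappa}, $\tau_\bX\le\lambda\sigma$, and so $\tau_\bZ\le\lambda(\sigma+t)$. By Lemma~\ref{lem:scalar}, $t\le\epsilon$ and $\|\bmu_\bZ-\bmu_\bX\|^2\le\epsilon^2-t^2$. For $\bA=a\bI$ and $\bB=(1-a)\bI$ with $a\in\bbR$, equation \eqref{eq:mse} therefore gives
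\begin{align*}
\MSE&=a^2\frac{\tau_\bX^2}{n}+(1-a)^2\Big(\frac{\tau_\bZ^2}{N}+\|\bmu_\bZ-\bmu_\bX\|^2\Big)\\
&\le\lambda^2\big(a^2v+(1-a)^2g(t)\big).
\end{align*}
Since $g(t)\le w$ and $\nu(\bSigma_\bX)=\lambda^2\delta^2$,
\begin{equation}\label{eq:upper}
\delta^2R\big(a\bI,(1-a)\bI\big)\le a^2v+(1-a)^2w .
\end{equation}
At $a=s$ the right side equals $vw/(v+w)$.

\emph{Lower bound.} Fix any $\bA,\bB$. Choose $t\in[0,\epsilon]$ with $g(t)=w$. Let $\bu$ be the coordinate vector that selects a longest column of $\bB$, so that $\|\bB\bu\|^2\ge\|\bB\|_F^2/d$. For $\bmu\in\bbR^d$ and $\bG\sim\mathcal N(0,\bI/d)$, let $\bbP$ and $\bbQ$ be the laws of
\[
\bX=\bmu+\sigma\bG,\qquad \bZ=\bX+t\bG+\sqrt{\epsilon^2-t^2}\,\bu .
\]
This pair is feasible, because $\bbE\|\bZ-\bX\|^2=\epsilon^2$ and, by the equality case of \eqref{eq:kappa}, $\nu(\bSigma_\bX)=\delta^2$. If $\bA+\bB\ne\bI$, the bias term in \eqref{eq:mse} is unbounded in $\bmu$, so $R(\bA,\bB)=\infty$. If $\bB=\bI-\bA$, then \eqref{eq:mse} gives
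\begin{align*}
&\delta^2R(\bA,\bB)\\
&\quad\ge\frac{\sigma^2\|\bA\|_F^2}{nd}+\frac{(\sigma+t)^2\|\bB\|_F^2}{Nd}+(\epsilon^2-t^2)\|\bB\bu\|^2\\
&\quad\ge\frac{v\|\bA\|_F^2+w\|\bI-\bA\|_F^2}{d}\\
&\quad=\frac{vw}{v+w}+\frac{v+w}{d}\,\|\bA-s\bI\|_F^2,
\end{align*}
where the last step completes the square. This matches the upper bound at $\bA=s\bI$ and is strictly larger for every other $\bA$.
\end{proof}

\section{Numerical Examples}\label{sec:num}

Both examples use the Frobenius norm and $\epsilon=\delta=1$. The values come from the closed forms above.

First let $d=n=1$ and $N=2$. Then $v=1$, $w=2$ and $w_0=3/2$, so $s=R^*=2/3$ while $s_0=R_0=3/5$. The gap can be checked directly. The pair $\bbP=\mathcal N(\mu,1)$, $\bbQ=\mathcal N(\mu,4)$ is feasible for every $\mu$, so an estimator of finite risk has weights $a$ and $1-a$. Its error on this pair is $a^2+2(1-a)^2\ge2/3$.

Next take $d=200$, $n=20$ and $N=1000$, as in the experiment of \cite{han}. Then $s\approx0.589193$ and $R^*\approx0.416622$, compared with $s_0\approx0.589190$ and $R_0\approx0.416620$. In this regime the correction is negligible.

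\section{Conclusion}

The min-max linear estimator with auxiliary samples can be identified by a triangle inequality and a completed square. This proves the theorems of \cite{han} for all three normalizations, together with uniqueness and the exact answer at finite $N$. As in that paper, optimality is among linear estimators. The lower bound uses linearity through \eqref{eq:mse}, and it does not determine the min-max risk over all estimators.

\appendices

\section{Proof of Theorem \ref{thm:han}}

(a) When $\bSigma_\bZ=\bSigma_\bX$, the upper bound in Section~\ref{sec:proof} has $t=0$. Taking $t=0$ in the lower bound produces pairs with $\bSigma_\bZ=\bSigma_\bX$. Both bounds thus hold for the restricted problem with $w_0=g(0)$ in place of $w$.

(b) We have $w>w_0$ because $g'(0)>0$. For $0\le t\le\epsilon$,
\[
g(t)-w_0=\frac{t^2}{N}+\frac{\sigma^2}{N^2}-\Big(t-\frac{\sigma}{N}\Big)^2\le\frac{w_0}{N},
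\]
so $w\le(1+\frac1N)w_0$. It follows that
\[
s_0<s\le\frac{w}{v+w_0}\le\left(1+\tfrac1N\right)s_0,
\]
and that $R_0=vs_0/\delta^2<vs/\delta^2=R^*$. Finally, \eqref{eq:upper} with $a=s_0$ gives
\begin{align*}
R^*&\le R\big(s_0\bI,(1-s_0)\bI\big)\\
&\le\left(1+\tfrac1N\right)\frac{s_0^2v+(1-s_0)^2w_0}{\delta^2}
=\left(1+\tfrac1N\right)R_0 .\tag*{$\square$}
\end{align*}

\end{document}
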